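\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mpow}{\textsc{MaskedPower}\xspace}
\newcommand{\ptp}{\textsc{ProbeThenPlan}\xspace}

\title{Bandits Under Unknown Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Steering a Reciprocal Network after Polylogarithmically Many Rounds}

\begin{document}
\maketitle

\begin{abstract}
Recommendations change the interests of the people who receive them, and these changes spread to their friends. A recommender must therefore plan for its $n$ users jointly, often without knowing who influences whom. We show that, when influence is reciprocal, $\mathrm{polylog}(n)$ rounds of noisy ratings suffice to plan near-optimally, however dense the network is. The regret per user, against the best sequence of $T$ joint recommendations, is $\tilde O(T^{4/5})$ and depends on $n$ only through logarithms. The exponent $4/5$ is optimal when catalogs may vary. Without reciprocity, the regret can stay linear for $n$ rounds. The main tool is an algorithm that learns any symmetric matrix with $\ell_1$-bounded rows, to accuracy $\eps$ in cut norm, from $\tilde O(\eps^{-4})$ noisy products with sign vectors. Non-adaptive designs need $\Omega(n)$ such products.
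\end{abstract}

\section{Introduction}

The tastes of a recommender's users do not stand still. People adopt the interests of their friends, and they are attracted or repelled by what they are shown. Lu et al.~\cite{lu} modelled both forces and optimized recommendations offline, with all parameters given. Maniu, Ioannidis and Cautis~\cite{maniu} brought social influence into the bandit setting, under two restrictions: the influence matrix is known, and recommendations leave interests unchanged.

We remove both restrictions, which raises two difficulties. First, an item shown to one user now affects the later ratings of others, so even an informed recommender cannot treat users one at a time. Second, the coupling is described by about $n^2$ unknown numbers, while a round yields only $n$ noisy ratings. On a large platform the horizon is far shorter than $n$, and in a dense network a single tie has an effect of order $1/n$. Individual ties cannot be estimated in the time available.

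It turns out that they need not be. Suppose that influence is \emph{reciprocal}, as it is when users average over their friends in an undirected graph whose degrees are known. Our results are as follows.
\begin{itemize}
\item The network can be learned from $\tilde O(\eps^{-4})$ adaptive experiments, in polynomial time, well enough to evaluate \emph{every} recommendation plan to within $O(\eps)$ per user and round (Theorem~\ref{th:learn} and Lemma~\ref{lem:sim}). No sparsity, low rank or spectral gap is assumed.
\item This gives regret $\tilde O(T^{4/5})$ per user for a fixed feature dimension (Theorem~\ref{th:regret}). The recommender solves one offline planning problem. Under attraction, with a two-item or box catalog, this problem is a minimum cut.
\item With varying catalogs, no algorithm improves on the exponent $4/5$ once $n\ge CT$ (Theorem~\ref{th:lower}).
\item Reciprocity and adaptivity each make an exponential difference. Without either one, order $n$ rounds are needed (Theorem~\ref{th:directed} and Proposition~\ref{prop:nonadaptive}).
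\end{itemize}
To our knowledge, these are the first regret guarantees for unknown dense networks that are nontrivial at horizons polylogarithmic in $n$. The technical core is a power iteration that discards coordinates when they grow too large, together with a proof that this does not stop it from amplifying a hidden error.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:problem} defines the model. Sec.~\ref{sec:mp} and~\ref{sec:ptp} give the algorithms, Sec.~\ref{sec:lower} the lower bounds, and Sec.~\ref{sec:concl} the limitations. The theorems are proved in the appendices.

\section{Related Work}\label{sec:related}

Regret bounds for linear bandits grow at least linearly with the dimension~\cite{dani}, including the recent minimax bound with a linear optimization oracle~\cite{gopalan}. Bounds for bandits with memory or latent linear dynamics~\cite{choi,liu} are also polynomial in the dimension, which here is at least $n$. Reductions to online regression give nearly dimension-free rates for $\ell_1$-bounded models~\cite{foster}. They pay, however, for the number or the dimension of the actions, and our actions are joint recommendations to all users.

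Bandits with network interference let the reward of one unit depend on the treatments of others. The guarantees we know of rely on small neighborhoods~\cite{agarwal} or on a known geometry in which interference decays~\cite{jia}. Active sensing of opinion dynamics likewise assumes a sparse network~\cite{wai}.

Our learning algorithm builds on several existing ideas. The cut norm is due to Frieze and Kannan~\cite{fk}, and its link with Grothendieck's inequality to Alon and Naor~\cite{an}. Approximating a graph by repeatedly correcting a violated cut appears in~\cite{fk,gru}, and refitting to all past constraints comes from totally corrective boosting~\cite{wlr}. The noisy power method is analyzed in~\cite{hp} and applied to low-rank bandits in~\cite{huang}. Jambulapati et al.~\cite{jam} recover Laplacians spectrally from few \emph{exact} matrix-vector products. In our setting, inputs are bounded entrywise and every output carries noise of constant size.

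The closest works are~\cite{lu} and~\cite{maniu}. Our dynamics are a one-step-memory version of the mean dynamics of~\cite{lu}, and our rating model is that of~\cite{maniu}. The former learns nothing, and the latter learns only the inherent profiles. We learn the profiles, the reactions to recommendations and the network.

\section{Problem Formulation}\label{sec:problem}

\begin{table}[t]\centering\small
\begin{tabular}{ll|ll}\hline
$n,d,T$ & users, dimension, horizon & $\mathcal B_i(t)$ & catalog\\
$U(t),V(t)$ & profiles, recommendations & $F$ & inherent component\\
$W$ & influence matrix & $\Gamma$ & attraction and aversion\\
$\pi$ & reciprocity weights & $J,\ R(T)$ & welfare, regret\\
$\|\cdot\|_{\square,\mu}$ & cut norm & $\gamma,\kappa,\rho,\Lambda$ & constants in (A1)--(A3)\\\hline
\end{tabular}
\caption{Notation.}
\end{table}

\subsection{Recommendations}
In round $t$, each user $i\in[n]$ has a profile $u_i(t)\in\R^d$. She is shown an item $v_i(t)$ from a compact catalog $\mathcal B_i(t)$ in the Euclidean unit ball. Catalogs are announced in advance, and a single fixed catalog is a special case. Her rating is
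\[
r_i(t)=\ip{u_i(t)}{v_i(t)}+\text{noise}.
\]
The noise terms are $1$-sub-Gaussian, and independent of each other and of the past. A random vector $\zeta$ is \emph{$B$-sub-Gaussian} if $\E e^{\ip\lambda\zeta}\le e^{B^2\|\lambda\|^2/2}$ for all $\lambda$.

\subsection{User interest evolution}
Stack profiles and items as the rows of $U(t),V(t)\in\R^{n\times d}$. Profiles evolve as
\begin{equation}\label{eq:dyn}
U(t+1)=F+WU(t)+\Gamma V(t).
\end{equation}
Row $f_i$ of $F$ is the pull of user $i$'s inherent interests, and $W_{ij}$ is the influence of $j$ on $i$, which may be negative. The matrix $\Gamma=\operatorname{diag}(\gamma_i)$ describes attraction ($\gamma_i>0$) and aversion ($\gamma_i<0$). We assume $\|u_i(1)\|\le1$ and $\|f_i\|+\sum_j|W_{ij}|+|\gamma_i|\le1$, so profiles stay in the unit ball. The model of~\cite{maniu} has $\Gamma=0$, and there the best item can be chosen user by user. We study the coupled case, under three assumptions.
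\begin{itemize}
\item[(A1)] \emph{Users react.} For a known $\gamma>0$, all $|\gamma_i|\ge\gamma$. Hence the rows of $W$ have $\ell_1$ norm at most $1-\gamma$.
\item[(A2)] \emph{Influence is reciprocal.} For a known probability vector $\pi$ with all $\pi_i\ge1/(\kappa n)$, we have $\pi_iW_{ij}=\pi_jW_{ji}$. We call such a matrix \emph{$\pi$-reversible}.
\item[(A3)] \emph{Some items are always available.} Every catalog contains fixed items $a^+,a^-$ with $\|a^+-a^-\|\ge\rho$. It also contains fixed linearly independent items $q_1,q_2,\dots$, and each of its items equals $\sum_kc_kq_k$ with $\sum_k|c_k|\le\Lambda$.
\end{itemize}
A symmetric $W$ satisfies (A2) with $\kappa=1$. If $W$ is a multiple of the random walk on an undirected graph, then $\pi$ is proportional to the degrees and $\kappa$ is the average degree divided by the minimum degree. The maximum degree plays no role. Any fixed catalog with at least two items satisfies (A3), with $\rho$ its diameter and $\Lambda=d$: take a barycentric spanner~\cite{ak}.

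\subsection{Bandit setting}
The recommender does not know $F$, $W$, $\Gamma$ or $U(1)$, nor which entries of $W$ are nonzero. A \emph{plan} $V$ is a sequence of joint recommendations. Its \emph{welfare} is $J(V)=\sum_t\ip{U(t)}{V(t)}$, with the Frobenius inner product and with $U$ generated by $V$ through~\eqref{eq:dyn}. The regret is
\[
R(T)=\max_VJ(V)-\E\,J(\text{plan played}).
\]
The benchmark thus knows the network and steers it optimally. Below, $O(\cdot)$ hides factors polynomial in $1/\gamma$, $\kappa$ and $1/\rho$, and $\tilde O(\cdot)$ also hides logarithms.

\subsection{Relationship to the cut norm}
For a positive probability vector $\mu$, let $\ip xy_\mu=\sum_i\mu_ix_iy_i$. We write $\|\cdot\|_\mu$ for the associated vector and operator norms, and define the cut norm
\[
\|E\|_{\square,\mu}=\max_{x,y\in[-1,1]^n}\ip{y}{Ex}_\mu .
\]
Grothendieck's inequality, whose constant is below $2$ (see~\cite{an}), states that
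\begin{equation}\label{eq:gro}
\textstyle\sum_{i,j}\mu_iE_{ij}\ip{y_i}{x_j}\le2\|E\|_{\square,\mu}\quad\text{for all vectors $x_j,y_i$ of norm at most $1$.}
\end{equation}
Let $V^+$ recommend $a^+$ to everyone. Let $U^+$ be the fixed point of~\eqref{eq:dyn} under $V^+$; its rows $u_i^+$ lie in the unit ball. We call $(\hat U^+,\hat\Gamma,\hat W)$ an \emph{$\eps$-model} if
\begin{enumerate}
\item $|\ip{\hat u_i^+-u_i^+}{v}|\le\eps$ for all users $i$ and all catalog items $v$;
\item $|\hat\gamma_i-\gamma_i|\le\eps$ and $|\hat\gamma_i|\le1$ for all $i$;
\item $\|W-\hat W\|_{\square,\pi}\le\eps$, and the rows of $\hat W$ have $\ell_1$ norm at most $1-\gamma$.
\end{enumerate}
The model predicts the welfare $\hat J(V)=\sum_t\ip{\hat U^++\hat X(t)}{V(t)}$, where $\hat X$ starts at $0$ and $\hat X(t+1)=\hat W\hat X(t)+\hat\Gamma(V(t)-V^+)$.

\begin{lemma}\label{lem:sim}
For every $\eps$-model, every plan of length at most $T$, and all initial profiles in the unit ball,
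\[
|J(V)-\hat J(V)|\le 2n/\gamma+7\kappa\eps nT/\gamma^2 .
\]
\end{lemma}
\begin{proof}
The rows of $\hat X(t)$ have norm at most $2/\gamma$. The difference $Y=U-U^+-\hat X$ starts with rows of norm at most $2$, and
\[
Y(t+1)=WY(t)+(W-\hat W)\hat X(t)+(\Gamma-\hat\Gamma)(V(t)-V^+).
\]
Unroll this recursion in $\sum_t\ip{V(t)}{Y(t)}$. The initial value contributes at most $2n/\gamma$ in total. The terms in $\Gamma-\hat\Gamma$ contribute at most $2n\eps/\gamma$ per round.

The other terms have the form $\ip{V(t)}{W^k(W-\hat W)\hat X(t')}$. With $\Pi=\operatorname{diag}(\pi)$, reciprocity gives $(W^k)^\top V(t)=\Pi W^k\Pi^{-1}V(t)$. The rows of $W^k\Pi^{-1}V(t)$ have norm at most $\kappa n(1-\gamma)^k$. By~\eqref{eq:gro}, the term is at most $4\kappa n\eps(1-\gamma)^k/\gamma$ in absolute value. Summing over $k$ gives $4\kappa n\eps/\gamma^2$ per round. Replacing $U^+$ by $\hat U^+$ adds at most $n\eps$ per round.
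\end{proof}

\section{\mpow Algorithm}\label{sec:mp}

Lemma~\ref{lem:sim} leads to the following problem. We are given a positive probability vector $\mu$ and a compact convex set $\mathcal K$ of $\mu$-reversible matrices whose rows have $\ell_1$ norm at most $1$. Such matrices are self-adjoint for $\ip\cdot\cdot_\mu$ and have spectral radius at most $1$, so their operator norm is at most $1$. A matrix $M\in\mathcal K$ is hidden. A \emph{query} $s\in\{\pm1\}^n$ returns
\begin{equation}\label{eq:query}
MDs+\zeta,
\end{equation}
where $\zeta$ is $B$-sub-Gaussian given the past, for a known $B\ge1$. The matrix $D$ is fixed, unknown, diagonal and close to $I$. It will absorb the error in estimating $\Gamma$.

\subsection{Algorithm overview}
The algorithm keeps a hypothesis $\hat M$ and searches for inputs on which it is wrong. Random inputs do not find them, since a dense matrix maps a random sign vector almost to zero. Power iteration on $M-\hat M$ amplifies the error. Its iterates may, however, concentrate on a few coordinates, and rescaling them into $[-1,1]^n$ would bury the other coordinates in noise. We therefore \emph{mask} the large coordinates and continue. Each masked coordinate exposes a wrong row of $\hat M$.

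Given $\eps\in(0,1]$ and an integer $\ell$, set
\[
\tau=\frac1{6\sqrt\ell},\qquad \sigma=\frac1{72\ell},\qquad K=\Big\lceil\log_2\frac6\eps\Big\rceil,\qquad N=\Big\lceil\frac{10^7\ell^3}{\eps^2}\Big\rceil,\qquad p=1+\frac1\ell .
\]
Writing $M'_i$ for row $i$ of $M'$, let
\[
\textstyle\Psi(M')=\sum_i\mu_i\|M'_i\|_p^2,\qquad \dist(M',M'')^2=\sum_i\mu_i\|M'_i-M''_i\|_1^2 .
\]

\paragraph{Batches.} At scale $\eta$, let $m$ be the least even integer with $m\ge(B/\sigma\eta)^2$. Any $x\in[-1,1]^n$ on the grid $(2/m)\mathbb Z^n$ is an average of $m$ sign vectors. A \emph{batch} queries these vectors and returns the average answer $y=MDx+\bar\zeta$. The noise $\bar\zeta$ is $\sigma\eta$-sub-Gaussian. The batch records the constraint
\begin{equation}\label{eq:constraint}
\|M'x-y\|_\infty\le\tau\eta/4
\end{equation}
on all later hypotheses $M'$.

\paragraph{Passes.} Let $S_0\supseteq\dots\supseteq S_{j-1}$ be sets of users, with coordinate projections $P_0,\dots,P_{j-1}$. A \emph{pass} starts from $z_0=0$ and does the following for $l=0,\dots,j-1$.
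\begin{enumerate}
\item Draw a uniform sign vector $g_l$. Obtain $x_l$ by rounding each coordinate of $P_l(z_l+\sigma g_l)$ to an adjacent grid point, independently and without bias. Grid points, such as $0$, are left unchanged.
\item Run a batch on $x_l$, and set $z_{l+1}=(y-\hat Mx_l)/\eta$.
\end{enumerate}
The pass outputs $z_j$. Algorithm~\ref{alg:mp} gives the whole procedure. If some $x_l$ leaves $[-1,1]^n$ or the constraints become infeasible, it stops and returns any element of $\mathcal K$.

\begin{algorithm}[t]
\caption{-- \mpow}\label{alg:mp}
\begin{algorithmic}[1]
\FOR{$b=1,\dots,N+1$}
\STATE let $\hat M_b$ minimize $\Psi$, to within $1/N$, over the matrices of $\mathcal K$ that satisfy all recorded constraints
\FOR{$\eta=2^{-1},\dots,2^{-K}$}
\STATE $S_0\gets[n]$
\FOR{stage $j=1,\dots,\ell$}
\STATE run $256\ell$ new passes with $\hat M_b$, $\eta$ and $S_0,\dots,S_{j-1}$
\STATE $S_j\gets\{i\in S_{j-1}: |z_{j,i}|\le\tau\text{ in all of these passes}\}$
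\ENDFOR
\ENDFOR
\ENDFOR
\RETURN the $\hat M_b$, $b\le N$, with the smallest $\dist(\hat M_b,\hat M_{b+1})$
\end{algorithmic}
\end{algorithm}

\subsection{Query complexity}
\begin{theorem}\label{th:learn}
There is an absolute constant $C_0$ with the following property. Let $\eps,\delta\in(0,1]$ and $\ell\ge C_0\ln\frac{2}{\eps\delta\mu_{\min}}$, and suppose that $|D_{ii}-1|\le\eps/(600\ell)$ for all $i$. Then \mpow makes $O(B^2\ell^8\eps^{-4})$ queries. With probability at least $1-\delta$, it returns $\hat M\in\mathcal K$ with $\|M-\hat M\|_{\square,\mu}\le\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. The main danger is that masking destroys the component being amplified. The next lemma rules this out. Read backwards in time, the masks grow, and the usual monotonicity of the power method survives growing masks.

\begin{lemma}\label{lem:growth}
Let $A$ be an operator on a Euclidean space, and let $P_0,\dots,P_\ell$ be orthogonal projections with decreasing ranges. Put $\lambda=\|P_\ell AP_\ell\|$ and $\omega=\|A-A^*\|$. If $\lambda>\ell\omega$, then
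\[
\|P_\ell AP_{\ell-1}A\cdots AP_0\|\ge(\lambda-\ell\omega)^\ell .
\]
\end{lemma}
\begin{proof}
Choose a unit vector $u_\ell$ in the range of $P_\ell$ with $\|P_\ell A^*u_\ell\|=\lambda$. Define $u_{j-1}=P_{j-1}A^*u_j$, so that $\|u_{\ell-1}\|\ge\lambda$. Since $u_j$ lies in the range of $P_{j-2}$,
\[
\|u_j\|\|u_{j-2}\|\ge\ip{u_j}{A^*u_{j-1}}\ge\ip{A^*u_j}{u_{j-1}}-\omega\|u_j\|\|u_{j-1}\|,
\]
and $\ip{A^*u_j}{u_{j-1}}=\|u_{j-1}\|^2$. Hence $\|u_{j-2}\|/\|u_{j-1}\|\ge\|u_{j-1}\|/\|u_j\|-\omega$. All $\ell$ ratios are therefore at least $\lambda-\ell\omega$. Finally, $u_0$ is the image of $u_\ell$ under the adjoint of the product.
\end{proof}

\subsection{Efficient solver}
Apart from matrix-vector products, the algorithm solves $N+1$ convex programs to accuracy $1/N$. In our application, $\mathcal K$ is described by $O(n^2)$ linear constraints, with auxiliary variables for absolute values. The running time is then polynomial in $n$, $\ell$, $B$ and $1/\eps$.

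\section{\ptp Algorithm}\label{sec:ptp}

\subsection{Algorithm overview}
We implement queries by recommendations. Since $\ip{a^+}{a^+-a^-}+\ip{a^-}{a^--a^+}\ge\rho^2$, we may name the two items so that $c:=\ip{a^+}{a^+-a^-}\ge\rho^2/2$. For $s\in\{\pm1\}^n$, let $V^s$ give the item $a^{s_i}$ to user $i$.

An \emph{experiment with $V$} first plays $V^+$ for $\lceil\gamma^{-1}\ln(4nT^2)\rceil$ rounds, which brings the profiles close to $U^+$. It then plays $V$, $V^+$, $V^+$. It records these three rating vectors, adding an independent standard Gaussian vector to each.

Suppose the profiles were reset exactly to $U^+$. If $V$ gives $q_k$ to everyone, the first recorded vector has mean $U^+q_k$. Moreover, $V^s-V^{-s}=s(a^+-a^-)^\top$. So if we subtract the records of an experiment with $V^{-s}$ from those of an experiment with $V^s$, the second and third vectors have means
\begin{equation}\label{eq:means}
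c\,\Gamma s\qquad\text{and}\qquad c\,W\Gamma s .
\end{equation}

Given estimates with $\gamma\le|\hat\gamma_i|\le1$, let $\Sigma=\operatorname{diag}(\operatorname{sign}\hat\gamma_i)$, and define
\begin{equation}\label{eq:M}
M=\Sigma W\hat\Gamma,\qquad D=\hat\Gamma^{-1}\Gamma,\qquad \mu_i=\pi_i|\hat\gamma_i|/Z,\qquad \textstyle Z=\sum_i\pi_i|\hat\gamma_i|\le1 .
\end{equation}
Then $\mu_iM_{ij}=\hat\gamma_i\pi_iW_{ij}\hat\gamma_j/Z$ is symmetric in $i$ and $j$. Multiplying the third difference by $\Sigma/c$ gives a query~\eqref{eq:query} with $B=4/\rho^2$. We let $\mathcal K$ consist of all $\Sigma W'\hat\Gamma$, where $W'$ is $\pi$-reversible and has rows of $\ell_1$ norm at most $1-\gamma$. Algorithm~\ref{alg:ptp} combines these steps, with the sample sizes given in Appendix~\ref{app:regret}.

\begin{algorithm}[t]
\caption{-- \ptp}\label{alg:ptp}
\begin{algorithmic}[1]
\STATE estimate each $U^+q_k$ by averaging experiments, and let $\hat U^+$ match these estimates
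\STATE estimate $\Gamma$ from~\eqref{eq:means} with $s=\mathbf 1$, and move each $\hat\gamma_i$ to a nearest point with $\gamma\le|\hat\gamma_i|\le1$
\STATE run \mpow on~\eqref{eq:M} with accuracy $\gamma^2\eps$, and set $\hat W=\Sigma\hat M\hat\Gamma^{-1}$
\STATE in the remaining rounds, play a plan that maximizes $\hat J$
\end{algorithmic}
\end{algorithm}

\subsection{Regret}
\begin{theorem}\label{th:regret}
Assume (A1)--(A3), and let $L=\ln(3ndT)$ and $\eps\in[1/T,1]$. Lines 1--3 of \ptp use at most
\[
T_0=O\big(L^9\eps^{-4}+d\Lambda^2L^2\eps^{-2}\big)
\]
rounds. If $T_0\le T$, they produce an $\eps$-model with probability at least $1-3/T$. For a suitable $\eps$,
\[
R(T)/n=O\big(L^2\,T^{4/5}+L\,(d\Lambda^2)^{1/3}\,T^{2/3}\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:regret}. For any fixed catalog, the bound is $\tilde O(T^{4/5}+dT^{2/3})$.

\subsection{Efficient solver}
Only line 4 can be computationally hard, and it is the problem that a fully informed recommender also faces. By Lemma~\ref{lem:sim}, any approximate offline planner keeps its approximation ratio, up to the additive regret above.

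In one natural case, planning is exact and efficient. Suppose $W\ge0$ and $\Gamma>0$ are known to hold, and impose these signs on the estimates. Then $\hat J$ is a linear function plus
\[
\textstyle\sum_{t>t'}\sum_{i,j}(\hat W^{t-t'-1}\hat\Gamma)_{ij}\ip{v_i(t)}{v_j(t')},
\]
and all of these coefficients are nonnegative. Let the catalog be a fixed pair of items or a fixed axis-parallel box. For a box, $\hat J$ is affine in each coordinate, so its vertices suffice. In both cases $\hat J$ is a quadratic function of sign variables with nonnegative cross terms, and one minimum cut maximizes it~\cite{pr}. The whole recommender then runs in polynomial time.

\section{Lower Bounds}\label{sec:lower}
In this section the noise is standard Gaussian. Exploring first and committing afterwards is often wasteful, but here it attains the best exponent.

\begin{theorem}\label{th:lower}
There are absolute constants $C,c'>0$ such that the following holds for $T\ge C$ and $n\ge CT$. For every recommender there is an instance with
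\[
R(T)/n\ge c'\,(T/\ln T)^{4/5}.
\]
The instance has $d=2$ and satisfies (A1)--(A3) with $\gamma=1/64$, $\kappa=1$, $\rho=1/2$ and $\Lambda=4$. Only $W$ is unknown, and it is symmetric and nonnegative.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Thus the minimax regret per user is $\tilde\Theta(T^{4/5})$ for $CT\le n\le\mathrm{poly}(T)$. The power $\eps^{-4}$ in Theorem~\ref{th:learn} is then optimal as well, since a smaller power would lower the exponent in Theorem~\ref{th:regret}.

Reciprocity cannot be dropped, as we prove in Appendix~\ref{app:directed}.

\begin{theorem}\label{th:directed}
Let $4\mid n$ and $3\le T\le n$. For every recommender there is an instance with $R(T)/n\ge(T-2)/27$. It has $d=1$, the fixed catalog $\{\pm1\}$, and $\Gamma=I/3$. Only $W$ is unknown, and it is nonnegative with row and column sums at most $1/3$.
\end{theorem}

Nor can the experiments be fixed in advance.

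\begin{proposition}\label{prop:nonadaptive}
Let $\mu$ be uniform, $D=I$, and $M=\theta\theta^\top/n$ for a uniform $\theta\in\{\pm1\}^n$. If $Q$ non-adaptive queries give $\|M-\hat M\|_{\square,\mu}\le1/4$ with probability at least $1/2$, then $Q\ge n/4-3$.
\end{proposition}
\begin{proof}
Each query $s$ has $\E\|Ms\|^2=1$, so the answers carry at most $Q/2$ nats about $\theta$. The matrices of $\theta$ and $\theta'$ are at cut distance at least $1-\ip\theta{\theta'}^2/n^2$. By Hoeffding's inequality, one estimate is therefore accurate for at most a fraction $2e^{-n/4}$ of all $\theta$. Fano's inequality gives $\frac12(n/4-\ln2)\le Q/2+\ln2$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Under reciprocal influence, polylogarithmically many rounds suffice to learn how to steer an unknown network. Under directed influence, order $n$ rounds can be necessary.

The results have limits. The $T^{4/5}$ lower bound uses catalogs that vary across users and rounds, and the best exponent for one fixed catalog remains open. We treat the mean dynamics~\eqref{eq:dyn}, not random copying of neighbors. The constants and logarithmic powers are large, and we report no experiments.

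\appendix

\section{Proof of Theorem~\ref{th:learn}}\label{app:learn}

The proof has three steps.
\begin{enumerate}
\item The error is small, in operator norm, on the coordinates that are never masked.
\item If the hypothesis barely moves, few coordinates were masked, so its cut error is small.
\item The hypothesis cannot keep moving.
\end{enumerate}
Put $\nu=\eps/(600\ell)$. Every scale has $\eta>\eps/12$, so $\nu\le\eta/(50\ell)$. In particular, $\nu\le\tau\eta/8$ and $(2\ell+1)\nu\le\eta$. For $C_0$ large, we also have $K\le\ell$, $n\le2^\ell$ and $27\sqrt{\ell/\mu_{\min}}\le2^\ell$.

\begin{lemma}\label{lem:test}
With probability at least $1-\delta$, the algorithm does not stop early, and for every $b\le N$ and every scale $\eta$:
\begin{enumerate}
\item[(a)] $\|P_\ell(M-\hat M_b)P_\ell\|_\mu\le3\eta$;
\item[(b)] $\|(\hat M_{b+1}-\hat M_b)_i\|_1>\tau\eta/2$ for every $i\notin S_\ell$.
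\end{enumerate}
\end{lemma}
\begin{proof}
We analyze a virtual run, in which a batch on an input outside $[-1,1]^n$ returns exactly $MDx$. We will show that no such input occurs, so that the virtual and real runs agree.

\emph{One pass.} Condition on the history before a pass in stage $j$. This fixes $A=(MD-\hat M_b)/\eta$ and the sets $S_0,\dots,S_{j-1}$. With $x_{-1}=0$,
\[
x_l=P_l(Ax_{l-1}+w_l).
\]
Here $w_l$ is the sum of three terms generated in turn: the batch noise $\bar\zeta/\eta$ (absent for $l=0$), the vector $\sigma g_l$, and the rounding error. Each is $\sigma$-sub-Gaussian given what precedes it. For the rounding error, this follows from Hoeffding's lemma and $1/m\le\sigma$. So the $w_l$ are martingale differences, conditionally $\sqrt3\sigma$-sub-Gaussian, with conditional covariance at least $\sigma^2I$.

For $0\le k\le j$, unrolling gives
\[
Ax_{k-1}=\sum_{l<k}\Phi_{k,l}w_l,\qquad \Phi_{k,l}=AP_{k-1}A\cdots AP_l .
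\]
Let $\alpha_{k,i}^2=\sum_{l<k}\|(\Phi_{k,l})_i\|_2^2$, which depends only on $A$ and $S_0,\dots,S_{k-1}$. The variable $X=(Ax_{k-1})_i$ is $\sqrt3\sigma\alpha_{k,i}$-sub-Gaussian. Hence $\E X^4\le144\sigma^4\alpha_{k,i}^4$, while $\E X^2\ge\sigma^2\alpha_{k,i}^2$. The Paley--Zygmund inequality yields
\begin{equation}\label{eq:pz}
\Pr\big(|X|\ge\sigma\alpha_{k,i}/2\big)\ge1/256 .
\end{equation}
If $k<j$ and $\sigma\alpha_{k,i}\le9\tau/4$, then $x_{k,i}$ is $4\tau$-sub-Gaussian, because $3\sigma^2(\alpha_{k,i}^2+1)\le16\tau^2$.

\emph{The good event.} We require the following for each coordinate $i$.
\begin{itemize}
\item In each batch, $|\bar\zeta_i|\le\tau\eta/8$.
\item In each stage $j$, some pass has $|(Ax_{j-1})_i|\ge\sigma\alpha_{j,i}/2$.
\item In each pass, $|x_{k,i}|\le1$ whenever $\sigma\alpha_{k,i}\le9\tau/4$.
\end{itemize}
Each single requirement fails with probability at most $2e^{-\ell}$. For the first and third, use $\sigma\sqrt{2\ell}\le\tau/8$ and $4\tau\sqrt{2\ell}\le1$. For the second, apply~\eqref{eq:pz} conditionally to the $256\ell$ passes. There are $O(n\ell^7\eps^{-2})$ requirements, and $n\le1/\mu_{\min}$. For $C_0$ large, all of them hold with probability at least $1-\delta$. Assume that they do.

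If $i\in S_j$, then $|(Ax_{j-1})_i|\le\tau+\tau/8$ in every pass of stage $j$. Therefore
\begin{equation}\label{eq:alpha}
\sigma\alpha_{j,i}\le9\tau/4\qquad\text{for all }i\in S_j .
\end{equation}
This is trivial for $j=0$. Coordinates of $x_j$ outside $S_j$ vanish, so every input lies in $[-1,1]^n$. In each batch, $\|Mx-y\|_\infty\le\nu+\tau\eta/8\le\tau\eta/4$. Thus $M$ satisfies all the constraints, and the algorithm does not stop early.

\emph{Part (a).} By~\eqref{eq:alpha}, the rows of $P_\ell\Phi_{\ell,0}$ have Euclidean norm at most $9\tau/(4\sigma)=27\sqrt\ell$. Since $\|x\|_2\le\|x\|_\mu/\sqrt{\mu_{\min}}$, we get $\|P_\ell\Phi_{\ell,0}\|_\mu\le2^\ell$. The operator $A$ is within $\nu/\eta$ of the self-adjoint operator $(M-\hat M_b)/\eta$, so $\|A-A^*\|_\mu\le2\nu/\eta$. Lemma~\ref{lem:growth} now gives $\|P_\ell AP_\ell\|_\mu\le2+2\ell\nu/\eta$. Hence
\[
\|P_\ell(M-\hat M_b)P_\ell\|_\mu\le2\eta+(2\ell+1)\nu\le3\eta .
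\]

\emph{Part (b).} If $i\notin S_\ell$, some batch had $|(y-\hat M_bx)_i|>\tau\eta$. The matrix $\hat M_{b+1}$ satisfies~\eqref{eq:constraint} for that batch. So $|((\hat M_{b+1}-\hat M_b)x)_i|>3\tau\eta/4$, and $\|x\|_\infty\le1$.
\end{proof}

\begin{lemma}\label{lem:cert}
On the event of Lemma~\ref{lem:test}, for every $b\le N$,
\[
\|M-\hat M_b\|_{\square,\mu}\le\frac\eps2+\frac{24\sqrt K}{\tau}\dist(\hat M_b,\hat M_{b+1}).
\]
\end{lemma}
\begin{proof}
Write $E=M-\hat M_b$ and $\Delta_i=\|(\hat M_{b+1}-\hat M_b)_i\|_1$. Let $G_0=[n]$, and let $G_k=\{i:\Delta_i\le\tau2^{-k}/2\}$ for $1\le k\le K$. These sets decrease. By (b), $G_k$ lies inside the final set $S_\ell$ at scale $2^{-k}$. By (a), the restriction of $E$ to $G_k\times G_k$ then has operator norm at most $3\cdot2^{-k}$. This also holds for $k=0$, since $\|E\|_\mu\le2$.

Fix $x,y\in[-1,1]^n$, and let $\beta_k=\sum_{i,j\in G_k}\mu_iy_iE_{ij}x_j$. Then $\beta_K\le3\cdot2^{-K}\le\eps/2$. Put $H_k=G_k\setminus G_{k+1}$. The difference $\beta_k-\beta_{k+1}$ is the sum over $H_k\times G_k$ plus the sum over $G_{k+1}\times H_k$. Hence
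\[
\beta_k-\beta_{k+1}\le6\cdot2^{-k}\sqrt{\mu(H_k)} .
\]
On $H_k$ we have $\Delta_i>\tau2^{-k}/4$, so $\sum_{k<K}4^{-k}\mu(H_k)\le16\tau^{-2}\sum_i\mu_i\Delta_i^2$. Summing over $k$ and applying Cauchy--Schwarz bounds $\beta_0=\ip y{Ex}_\mu$ as claimed.
\end{proof}

For $1<p\le2$, the function $\psi=\|\cdot\|_p^2$ satisfies $\psi(y)\ge\psi(x)+\ip{\nabla\psi(x)}{y-x}+(p-1)\|y-x\|_p^2$~\cite{bcl}. Also $\|\cdot\|_1\le n^{1/\ell}\|\cdot\|_p\le2\|\cdot\|_p$. Let $M^\circ_b$ be the exact minimizer in iteration $b$. By first-order optimality, every $M'$ that is feasible in that iteration satisfies
\[
\Psi(M')-\Psi(M_b^\circ)\ge\dist(M',M_b^\circ)^2/(4\ell).
\]
Taking $M'=\hat M_b$ gives $\dist(\hat M_b,M_b^\circ)\le2\sqrt{\ell/N}$. The feasible sets shrink, so we may also take $M'=M^\circ_{b+1}$. Since $0\le\Psi\le1$ on $\mathcal K$, some $b\le N$ has $\dist(M^\circ_b,M^\circ_{b+1})\le2\sqrt{\ell/N}$.

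The returned matrix therefore has $\dist(\hat M_b,\hat M_{b+1})\le6\sqrt{\ell/N}$. By Lemma~\ref{lem:cert}, its cut error is at most $\eps/2+864\,\ell^{3/2}/\sqrt N\le\eps$.

Each scale uses at most $256\ell^3$ batches of $O(B^2\ell^2\eta^{-2})$ queries. Summing over the scales and the $N+1$ iterations gives $O(B^2\ell^8\eps^{-4})$ queries. \qed

\section{Proof of Theorem~\ref{th:regret}}\label{app:regret}

After the opening rounds of an experiment, each profile is within $2/(4nT^2)$ of $u_i^+$. Compare the real system with an ideal one, in which it equals $u_i^+$. The means of the $3n$ recorded ratings differ by a vector of norm at most $1/T^2$. Because of the added Gaussian noise, the conditional laws of the records are within $1/T^2$ in total variation. There are at most $T$ experiments. So we may analyze lines 1--3 in the ideal system, at a cost of $1/T$ in probability.

We have $\mu_{\min}\ge\gamma/(\kappa n)$ whatever $\hat\Gamma$ is. Hence we can fix in advance an $\ell=O(L)$ that is valid in Theorem~\ref{th:learn} for accuracy $\gamma^2\eps$ and $\delta=1/T$.

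Use $O(\Lambda^2L\eps^{-2})$ experiments for each $q_k$ in line 1, and $O(L^3\eps^{-2})$ experiments in line 2. By sub-Gaussian concentration and a union bound, with probability at least $1-1/T$,
\[
|\ip{\hat u_i^+-u_i^+}{q_k}|\le\eps/\Lambda\quad\text{and}\quad|\hat\gamma_i-\gamma_i|\le\gamma^3\eps/(600\ell)\qquad\text{for all }i,k .
\]
Here we used that moving $\hat\gamma_i$ to a nearest admissible point at most doubles its error. These bounds give the first two properties of an $\eps$-model. They also give $|D_{ii}-1|\le\gamma^2\eps/(600\ell)$.

By Theorem~\ref{th:learn}, $\|M-\hat M\|_{\square,\mu}\le\gamma^2\eps$ except with probability $1/T$. For $x,y\in[-1,1]^n$, the definitions~\eqref{eq:M} then give
\[
\ip{y}{(W-\hat W)x}_\pi=Z\,\ip{\hat\Gamma^{-1}y}{(M-\hat M)\hat\Gamma^{-1}x}_\mu\le\eps .
\]
The row bound on $\hat W$ holds because $\hat M\in\mathcal K$. So we have an $\eps$-model. Each experiment lasts $O(L)$ rounds, which gives the bound on $T_0$.

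The welfare of a round lies in $[-n,n]$, so probing costs at most $2nT_0$. The tail of an optimal plan is a feasible plan for the remaining rounds. Apply Lemma~\ref{lem:sim} to this tail and to the chosen plan, each from its own initial profiles, noting that $\hat J$ does not depend on them. Including the failure event,
\[
R(T)\le2nT_0+4n/\gamma+14\kappa\eps nT/\gamma^2+6n .
\]
Take $\eps=(L^9/T)^{1/5}+(d\Lambda^2L^2/T)^{1/3}$. If this exceeds $1$, or if $T_0>T$, the claim already follows from $R(T)\le2nT$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In the instance below, a good plan needs $k$ hidden signs for each of $n/2$ users. Learning them takes about $k^2$ rounds of bad recommendations. Ignoring them costs about $k^{-1/2}$ per user in each episode.

\paragraph{The network.}
Let $h=\lceil\log_4T\rceil+4$, and let $k$ be the largest power of two with $k\le(T/h)^{2/5}$. For $C$ large, $k\ge16$. We may assume $4k\mid n$: leftover users get no ties, so they contribute no information and nonnegative regret.

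Half of the users are \emph{followers} $(j,\iota)$, with $j\in[n/4]$ and $\iota=\pm1$. The others are \emph{anchors}. They form groups $(g,\varsigma)$ of size $n/(4k)$, with $g\in[k]$ and $\varsigma=\pm1$. Draw independent uniform $\theta_j\in\{\pm1\}^k$. For each $g$, join follower $(j,\iota)$ to every member of group $(g,\iota\theta_{jg})$. This graph is $(n/4)$-regular. Let $W$ equal $1/n$ on its edges, so that all row and column sums are $1/4$.

Set $\gamma_i=\gamma=1/64$, $f_i=(0,\frac12)$ and $u_i(1)=(0,\frac23)$. Unrolling~\eqref{eq:dyn} gives
\begin{equation}\label{eq:J}
J(V)=\frac23\sum_{t,i}v_i(t)_2+\gamma\sum_{t>t'}\ip{V(t)}{W^{t-t'-1}V(t')} .
\end{equation}

\paragraph{The catalogs.}
Let $H$ be the largest multiple of $k$ with $Hh\le T$. Let $z_1,\dots,z_H$ cycle through the rows of a $k\times k$ Hadamard matrix, so that $\sum_mz_mz_m^\top=H\cdot I$. Episode $m$ starts in round $t_m=(m-1)h+1$.

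Every catalog consists of the ball of radius $1/4$ and one or two \emph{featured} items of the form $\phi(x)=(\frac x2,\frac12)$:
\begin{itemize}
\item in round $t_m$, followers are offered $\phi(1)$ and $\phi(-1)$;
\item in round $t_m+2$, group $(g,\varsigma)$ is offered $\phi(\varsigma z_{m,g})$;
\item in all other cases, the featured item is $\phi(0)$.
\end{itemize}
Assumptions (A1)--(A3) hold with the stated constants.

\paragraph{Decomposing the regret.}
Let $\Xi$ be the number of non-featured items in the played plan $V$. Replace them one at a time by featured items, using $\phi(1)$ when there is a choice, and call the result $\tilde V$. Each replacement raises the linear part of~\eqref{eq:J} by at least $1/6$. It changes the quadratic part by at most $2\cdot2\cdot\frac43\gamma=1/12$. So $J(\tilde V)\ge J(V)+\Xi/12$.

An all-featured plan is determined by the signs $x_{mj\iota}$ given to followers in the rounds $t_m$. Its second coordinates do not depend on these signs. Its first coordinates contribute
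\[
\frac{\gamma}{16k}\sum_{m,j,\iota}\iota\,x_{mj\iota}\ip{\theta_j}{z_m}
\]
through the pairs $(t,t')=(t_m+2,t_m)$. Every other pair with nonzero first coordinates has $t-t'\ge h-2$, and together these contribute at most $n$ in absolute value. Comparing $\tilde V$ with the best signs gives
\begin{equation}\label{eq:dec}
\max J-J(V)\ge\frac{\Xi}{12}+\frac{\gamma}{16k}\sum_{m,j,\iota}\Big(|\ip{\theta_j}{z_m}|-\iota\,x_{mj\iota}\ip{\theta_j}{z_m}\Big)-2n .
\end{equation}
The summands are nonnegative. From now on, expectations include the draw of $\theta$. If $\E\,\Xi\ge nk^2/1024$, the theorem follows from~\eqref{eq:dec}. So assume $\E\,\Xi<nk^2/1024$.

\paragraph{Information about one sign.}
Let $W'$ be the matrix obtained by flipping $\theta_{jg}$. Let $U$ and $U'$ be the trajectories of the same plan under $W$ and $W'$. Their difference $Y=U-U'$ satisfies $Y(1)=0$ and
\[
Y(t+1)=W'Y(t)+(W-W')U(t).
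\]
Let $y_g(t)$ be the average profile of group $(g,1)$ in $U(t)$ minus that of group $(g,-1)$, with $y_g(0)=0$. In $(W-W')U(t)$, the two rows $(j,\pm1)$ equal $\pm y_g(t)/(4k)$, and all other rows have norm at most $2/n$.

Let $Y^\circ(t+1)$ keep only those two rows, with $Y^\circ(1)=0$. The rows of $W'Y^\circ(t)$ have norm at most $1/n$. By induction, the rows of $Y-Y^\circ$ have norm at most $4/n$.

The chain rule for the divergence between the two laws of the transcript now gives
\[
\mathrm{KL}_{jg}=\frac12\E_\theta\sum_{t,i}\ip{Y_i(t)}{v_i(t)}^2\le\frac{16T}n+\frac1{16k^2}\E_\theta\sum_{t,\iota}\ip{y_g(t-1)}{v_{j\iota}(t)}^2 .
\]

Define $\tilde U$ and $\tilde y_g$ from $\tilde V$ and $W$. All users have the same second coordinate in $\tilde U(t)$, so the second coordinate of $\tilde y_g$ vanishes. A follower's featured item has a nonzero first coordinate only in the rounds $t_m$. By the choice of $h$, the first coordinates of $\tilde U(t_m-1)$ are at most $1/T$ in absolute value. Therefore
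\[
|\ip{y_g(t-1)}{v_{j\iota}(t)}|\le2\cdot\mathbf 1\{v_{j\iota}(t)\text{ is not featured}\}+\|y_g(t-1)-\tilde y_g(t-1)\|+1/T,
\]
and the left side never exceeds $2$. The column sums of $W$ give $\sum_{t,i}\|u_i(t)-\tilde u_i(t)\|\le\frac83\gamma\,\Xi\le\Xi$.

Sum the right side over $t$ and $\iota$, and average it over $j$ and $g$. The result is at most $8\Xi/n+8\Xi/n+2$. So the average of $\mathrm{KL}_{jg}$ over $\theta$, $j$ and $g$ is at most
\[
\frac{16T}n+\frac{2\,\E\,\Xi/n+1}{k^2}\le\frac1{128}\qquad\text{when }n\ge2^{13}T .
\]

\paragraph{Conclusion.}
Let $\bar\theta_j$ be the posterior mean of $\theta_j$ given the whole transcript. Then $\E|\bar\theta_{jg}|$ is the total variation distance between the laws of the transcript given $\theta_{jg}=1$ and given $\theta_{jg}=-1$. By convexity and Pinsker's inequality, its average over $j$ and $g$ is at most $1/16$. Since $\bar\theta_{jg}^2\le|\bar\theta_{jg}|$, the average of $\E\|\bar\theta_j\|$ is at most $\sqrt k/4$.

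The signs $x_{mj\iota}$ are functions of the transcript, so
\[
\E\sum_m\iota\,x_{mj\iota}\ip{\theta_j}{z_m}\le\E\sum_m|\ip{\bar\theta_j}{z_m}|\le H\,\E\|\bar\theta_j\| .
\]
Khintchine's inequality gives $\E|\ip{\theta_j}{z_m}|\ge\sqrt{k/3}$. By~\eqref{eq:dec}, the regret averaged over $\theta$ is at least $\gamma nH/(128\sqrt k)-2n$. Finally, $H/\sqrt k\ge\frac12(T/h)^{4/5}$, and some $\theta$ has regret at least the average. \qed

\section{Proof of Theorem~\ref{th:directed}}\label{app:directed}

Half of the users are \emph{speakers} $(j,\pm1)$, $j\in[n/4]$. They have $f_i=0$ and are influenced by nobody. The others form two groups of $n/4$ \emph{listeners}, indexed by $\varsigma=\pm1$, with $f_i=\varsigma/3$. Draw independent uniform signs $\theta_j$. For each $j$, a listener in group $\varsigma$ puts weight $4/(3n)$ on speaker $(j,\varsigma\theta_j)$. Let $u_i(1)=f_i$. Then
\[
u_i(t)=f_i+\tfrac13v_i(t-1)+\tfrac13\textstyle\sum_{i'}W_{ii'}v_{i'}(t-2),
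\]
where terms with nonpositive times are omitted.

Call $\varsigma$ the \emph{correct} item for the listeners of group $\varsigma$ and for the speakers they hear. Always recommending correct items maximizes every monomial of $J$ at once.

Suppose a speaker gets the wrong item in a round $t\le T-2$, and consider one of her $n/4$ listeners in round $t+2$. If this listener gets the correct item, their joint monomial loses $8/(9n)$. Otherwise the monomial $f_iv_i(t+2)$ loses $2/3$, which is $8/(3n)$ for each of the $n/4$ speakers this listener hears. So every such error on a speaker costs at least $2/9$.

Flipping $\theta_j$ changes each listener's profile by at most $8/(9n)$, and changes no other profile. The divergence between the two laws of the transcript is thus at most $16T/(81n)<1/5$. By Pinsker's inequality, their total variation distance is below $1/3$. Hence each recommendation to a speaker is wrong with probability at least $1/3$. The regret averaged over $\theta$ is at least $\frac29\cdot\frac13\cdot\frac n2(T-2)=n(T-2)/27$. \qed

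\end{document}
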